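\documentclass[pre,aps,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\Av}[1]{\Bigl\langle #1 \Bigr\rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A classification of the generic games in which entanglement can raise
Nash-equilibrium payoffs when costs are private}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Although many competitive games have been designed to reward entanglement, these
examples do not tell us whether entanglement is of any use in a game that is
given to us. We fix a finite payoff matrix and allow a referee only to assign
the players private, possibly correlated, costs for their own answers. For all
matrices outside an explicit set of measure zero, we determine whether some
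referee lets entangled players reach equilibrium payoffs that no classical
equilibrium matches. No referee does if the matrix has strategic complements and
positive spillovers, or is a two-player matrix of a generalized zero-sum type.
In every other case one Bell pair suffices for an advantage. Moreover, as the
referee varies, no bounded dimension suffices for optimal play and, for rational
matrices, the best weighted equilibrium payoff is uncomputable. The second case
includes the Prisoner's Dilemma with its usual payoffs and the four-player
minority game. A quantum advantage therefore does not require uncertainty about
whether the game is cooperative or competitive, which settles in the negative a
conjecture of Hill, Flitney, and Menicucci.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum game theory began with the proposal that familiar games have better
solutions when their players command quantum resources~\cite{Meyer,Eisert}. The
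Prisoner's Dilemma~\cite{Eisert} and the four-player minority
game~\cite{Benjamin} became the standard examples. It was soon objected that the
quantum protocols change the rules, or achieve only what classical correlation
achieves~\cite{vanEnk}. If the rules are left alone and the players have no
private information, the objection is a theorem: every quantum equilibrium has a
classical counterpart~\cite{Markiewicz,Zhang}.

Private questions make Bell's theorem
relevant~\cite{LaMura,Cheon,Brunner}. Hill, Flitney, and Menicucci~\cite{Hill}
let the list of questions select either the minority game or a cooperative
anti-minority game. They showed that the best equilibrium payoff is then
attainable with entanglement and not without it. Since their players do not know
which of the two games is being played, they conjectured that uncertainty
between cooperation and competition is generically needed for such an advantage.
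Later work has supplied two-player examples~\cite{Pappa}, a general
framework~\cite{Auletta,Abbott}, and unbounded gains in total
payoff~\cite{Groisman}. Recently Wang, Scarpa, and Winter~\cite{Wang} found games
in which even separable states outperform classical advice.

In these constructions the payoff matrix is chosen for the purpose and varies
with the questions, so that a Bell inequality is written into the rules. The
original question of the subject runs the other way. Given a payoff matrix, can
entanglement help its players? Some private information must be admitted for the
answer ever to be yes. We admit only a kind that is standard in
economics~\cite{Harsanyi}: each player privately learns what her own answers
will cost her. The effect of any answer on everyone else is fixed and commonly
known.

In this paper we answer the question for almost every finite matrix, with any
number of players. To our knowledge no such criterion has been given before.
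There are just two obstructions to a quantum advantage. A matrix that avoids both
can be made to carry out a Bell test through the players' own incentives, and
even to simulate the nonlocal games used to prove
$\mathrm{MIP}^*=\mathrm{RE}$~\cite{Ji}. The two obstructions have classical
origins, in the work of Milgrom and Roberts on strategic
complements~\cite{Milgrom} and of Moulin and Vial on strategically zero-sum
games~\cite{Moulin}. Our main contribution is to show that generically there are
no others. The form of the result is reminiscent of dichotomies for constraint
satisfaction with free one-variable costs~\cite{Kolmogorov}.

\section{Definition of the game}\label{sec:def}

There are $n\ge2$ players, each with a finite set of at least two answers. A
\emph{matrix} $u$ assigns player~$i$ a payoff $u_i(a)$ for each list of answers
$a=(a_1,\dots,a_n)$.

A \emph{referee} consists of a finite set of questions for each player, a
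distribution $\pi$ on question lists $t=(t_1,\dots,t_n)$ under which every
question has positive probability, and real costs $c_i(t_i,a_i)$. Each player
hears only her own question and answers without communicating. Her expected
payoff is
\begin{equation}
 U_i=\av{u_i(a)-c_i(t_i,a_i)} .
\end{equation}
The matrix does not depend on the questions.

A \emph{strategy} consists of a shared finite-dimensional state, prepared before
the questions are drawn, and a local measurement for each question of each
player. It is a \emph{quantum equilibrium} if no player gains by changing her
measurements. An \emph{ordinary equilibrium} is a Nash equilibrium in which
nothing is shared and the players randomize independently.

We call a strategy \emph{stable} if no player gains by the following restricted
deviation: on hearing a question, she performs the measurement prescribed for
that question or for another of her questions, and answers with a function of
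the result. These are the deviations considered for communication
equilibria~\cite{Forges}. Every quantum equilibrium is stable.

A \emph{classical equilibrium} is a stable strategy whose statistics have a local
hidden variable model, that is, arise from a joint distribution of answers to
all the questions. This definition is generous to the classical players. It
includes all equilibria with shared randomness or private correlated advice, and
all quantum equilibria with separable states, such as those of
Ref.~\onlinecite{Wang}.

\section{Analysis of the game}\label{sec:analysis}

A \emph{move} $e=(a\to a')$ of player~$i$ is an ordered pair of distinct answers,
and $\bar e$ is its reverse. Write
$\partial_e u_k=u_k(a',\cdot)-u_k(a,\cdot)$. For $k\ne i$, the values of this
function are the \emph{spillovers} of~$e$ onto player~$k$. If $f$ is a move of
another player~$j$, and $z$ lists answers for the remaining players (if any), the
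two \emph{couplings} are
\begin{equation}
\begin{split}
 J_i(e,f,z)&=\partial_e\partial_f u_i(z),\\
 J_j(e,f,z)&=\partial_e\partial_f u_j(z).
\end{split}
\end{equation}
Thus $J_i$ measures how much the move~$f$ encourages the move~$e$. Both couplings
change sign when either move is reversed. We need three definitions.

The matrix is \emph{connected} if the two couplings of each triple $(e,f,z)$ are
both zero or both nonzero, and the nonzero couplings join all the moves, taken up
to reversal, into a connected graph.

The matrix is \emph{monotone} if each player's answers can be totally ordered so
that all couplings between upward moves, and all spillovers of upward moves, are
nonnegative. These are the games with strategic complements and positive
spillovers.

Players $i$ and $j$ are \emph{antagonistic} if their moves can be given weights
$\lambda_e=\lambda_{\bar e}>0$ such that
\begin{equation}\label{eq:antag}
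 \lambda_e J_i(e,f,z)+\lambda_f J_j(e,f,z)=0
\end{equation}
for all $e,f,z$. The players of a two-player zero-sum game are antagonistic, with
all weights equal.

\medskip\noindent\textbf{Theorem.} \emph{Let $u$ be connected. If $n\ge3$, assume
also that some pair of players is not antagonistic.}

\emph{(A) Suppose that $u$ is monotone, or that $n=2$ and the players are
antagonistic. Then for every referee and every quantum equilibrium, some ordinary
equilibrium pays every player at least as much.}

\emph{(B) Otherwise there are weights $\alpha_i\in\{0,1\}$ for which
$W=\sum_i\alpha_iU_i$ has the following properties.}
\begin{enumerate}
\item[(B1)] \emph{For some referee, a quantum equilibrium using a single Bell
pair has larger $W$ than every classical equilibrium.}
\item[(B2)] \emph{For every $d$ there is a referee for which some quantum
equilibrium has larger $W$ than every equilibrium using quantum systems of local
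dimension at most~$d$, even with unlimited classical advice.}
\item[(B3)] \emph{If $u$ is rational, no algorithm takes a rational referee and
an accuracy, and returns the supremum of $W$ over quantum equilibria to that
accuracy.}
\end{enumerate}
\emph{In case (B), $W$ can be taken to be the total payoff if $n=2$. The same is
true for any $n$ if no ordering makes all upward couplings nonnegative and some
move changes the sum of the other players' payoffs.}
\medskip

The hypotheses hold for almost every matrix of any given size. A matrix with no
vanishing coupling is connected. For $n\ge3$, antagonism forces the nontrivial
polynomial equation $J_i(e,f,z)J_j(e,f,z')=J_i(e,f,z')J_j(e,f,z)$ for $z\neq z'$.

The criterion is easily applied. Matching pennies is antagonistic, and the stag
hunt with row payoffs
$\left(\begin{smallmatrix}4&0\\3&3\end{smallmatrix}\right)$ is monotone. In the
Prisoner's Dilemma with row payoffs
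$\left(\begin{smallmatrix}3&0\\5&1\end{smallmatrix}\right)$, nonnegative
spillovers require cooperation to be the upper answer for both players. Both
couplings are then $-1$, so this game falls under~(B). The Battle of the Sexes
does too, since its couplings are equal and each move has spillovers of both
signs. We treat the minority game in Section~\ref{sec:lhv}.

\section{Bounds on expected payoff regardless of the referee}\label{sec:bounds}

We first prove~(A), for every stable strategy. The only feature of quantum
mechanics used is that the distribution $p(a_i|t_i)$ of a player's answer does
not depend on the other questions.

\begin{enumerate}
\item \textbf{For a monotone matrix, one pure ordinary equilibrium is best for
all the players.} We follow the iteration of Ref.~\onlinecite{Milgrom}. Let $s^0$
assign the top answer to every question, and let $s^{k+1}$ assign the greatest
best reply to~$s^k$. The couplings are nonnegative, so the greatest best reply is
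nondecreasing in the other players' answers. Hence $s^k$ decreases to a pure
ordinary equilibrium~$s$.

We claim that a stable strategy never answers above~$s^k$. This is clear for
$k=0$. Assume it for~$k$, and suppose that question $t_i$ receives an answer
$a>s^{k+1}_i(t_i)$ with positive probability. Against~$s^k$, replacing $a$ by
$s^{k+1}_i(t_i)$ is strictly profitable. Conditioning on the answer~$a$ leaves
the distribution of the other questions unchanged, and lower answers from the
other players only increase the profit. This contradicts stability.

All answers therefore lie at or below~$s$. Raising the other players' answers
to~$s$ cannot hurt player~$i$, because the spillovers are nonnegative. Changing
her own answer to the best reply $s_i(t_i)$ cannot hurt her either.

\item \textbf{For two antagonistic players, discarding all correlation leaves an
equilibrium with the same payoffs.} Let $L_{t_1}(a,a')\ge0$ be the loss to
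player~1 from replacing $a$ by $a'$ at question~$t_1$. For $e=(a'\to a)$ put
\[
 S_{t_1}(e)=p(a'|t_1)L_{t_1}(a,a')+p(a|t_1)L_{t_1}(a',a).
\]
The costs cancel in this combination. Suppressing the questions, write $p_{ab}$
for the joint distribution of the answers and $p_a,q_b$ for its marginals. Then
\[
 S_{t_1}(e)=\sum_{t_2,b}\pi(t)\,m_b\,\partial_eu_1(b),
\]
where $m_b=p_{a'}p_{ab}-p_ap_{a'b}$. Since $\sum_bm_b=0$ and $\sum_bq_b=1$, this
equals
\[
 S_{t_1}(e)=\sum_{t_2,f}\pi(t)\,D_t(e,f)\,J_1(e,f).
\]
Here $f=(b'\to b)$ runs over moves up to reversal, and
$D_t(e,f)=m_bq_{b'}-m_{b'}q_b$, that is,
\begin{align*}
 D_t(e,f)={}&p_{a'}q_{b'}p_{ab}-p_aq_{b'}p_{a'b}\\
 &-p_{a'}q_bp_{ab'}+p_aq_bp_{a'b'}.
\end{align*}
This expression is symmetric between the players. The corresponding quantity for
player~2 is therefore $S_{t_2}(f)=\sum_{t_1,e}\pi(t)D_t(e,f)J_2(e,f)$, and
Eq.~\eqref{eq:antag} gives
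\[
 \sum_{t_1,e}\lambda_eS_{t_1}(e)+\sum_{t_2,f}\lambda_fS_{t_2}(f)=0 .
\]
Every term is nonnegative, so every term vanishes. Thus $L_{t_1}(a,a')=0$
whenever $p(a'|t_1)>0$. Always giving such an answer~$a'$ at~$t_1$ earns exactly
the equilibrium payoff, and by stability no fixed answer earns more. The same
holds for player~2. The payoff of a fixed answer depends only on the opponent's
marginals, so the marginals, played independently, form the required
equilibrium.
\end{enumerate}

\section{Construction of the referee}\label{sec:construction}

From now on $u$ is as in case~(B). It is not monotone, and some two players are
not antagonistic. We number them 1 and~2 and call them Alice and Bob. Each of
these facts supplies one ingredient.

\subsection{Two consequences of the hypotheses}

Given weights $\alpha$, call a move $e$ of player~$i$ \emph{beneficial} if
$\sum_{k\ne i}\alpha_k\partial_eu_k$ is positive for some answers of the other
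players. For a move $f$ of a player $j\ne i$, draw an arrow $e\Rightarrow f$ if
$J_j(e,f,z)>0$ for some~$z$.

\begin{enumerate}
\item \textbf{The weights can be chosen so that from every move a path of arrows,
possibly empty, leads to a beneficial move.} Let $K$ be a minimal nonempty set of
moves closed under following arrows. By minimality each move in $K$ leads to
every other. By connectedness $K$ contains $f$ or $\bar f$ for every~$f$. The
reversed set $\bar K$ is also a minimal closed set. So either $K$ contains all
moves, or $K$ and $\bar K$ partition them.

In the first case one beneficial move is enough. Some spillover onto some
player~$k$ is nonzero, and we give weight~1 to $k$ alone.

In the second case all couplings between moves of $K$ are nonnegative, since a
negative one would give an arrow out of~$K$. No three moves $a\to a'$,
$a'\to a''$, $a''\to a$ lie in~$K$. Indeed, their couplings to any $f\in K$ sum to
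zero, while for some $f$ and~$z$ the first is positive. Hence $K$ is the set of
upward moves for an ordering of the answers. The matrix is monotone neither for
this ordering nor for its reverse, so the moves of $K$ have spillovers of both
signs. We need a beneficial move in each of $K$ and~$\bar K$.

If one player receives spillovers of both signs from~$K$, give weight~1 to her
alone. Otherwise each player receives spillovers of only one sign, not all zero.
By connectedness there is a nonzero coupling between moves $e,f\in K$ of players
$j,k$, where $j$ receives nonnegative and $k$ nonpositive spillovers. Give
weight~1 to these two alone. Then $f$ and $\bar e$ are beneficial.

If $n=2$, a beneficial move stays beneficial when both weights are~1. If no
ordering makes the upward couplings nonnegative, we are in the first case, where
any weights admitting a beneficial move will do. This accounts for the last two
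sentences of the Theorem.

\item \textbf{Alice and Bob can be induced to follow a common signal.} More
precisely, there are numbers $\omega(e,f,z)\ge0$, indexed by Alice's moves $e$
and Bob's moves~$f$, such that
\begin{equation}\label{eq:N}
\begin{split}
 N_e&=\sum_{f,z}\omega(e,f,z)J_1(e,f,z),\\
 N_f&=\sum_{e,z}\omega(e,f,z)J_2(e,f,z)
\end{split}
\end{equation}
are all nonnegative and not all zero.

To see this, first keep one orientation of each move and allow $\omega$ to take
any real values. The vectors $N$ then form a linear subspace. A strictly positive
vector orthogonal to it would solve Eq.~\eqref{eq:antag}, so there is none.
Stiemke's theorem~\cite{Stiemke} states that a subspace with no strictly positive
orthogonal vector contains a nonzero nonnegative vector. Take the
corresponding~$\omega$, extend it so that it changes sign when either move is
reversed, and replace its negative values by zero. This gives
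Eq.~\eqref{eq:N}, with the same values of $N$ for both orientations.
\end{enumerate}

Exchanging the names if necessary, fix a move $f_*$ of Bob with $N_{f_*}>0$. It
has a nonzero coupling, so we can choose $e_*$ and $z_*$ with
\[
 J=J_1(e_*,f_*,z_*)>0,\qquad J'=J_2(e_*,f_*,z_*)\ne0 .
\]

\subsection{Tests and frames}

A \emph{test} consists of a finite set $V$, a symmetric set $E\subseteq V\times
V$, subsets $S_v\subseteq V$ for $v\in V$, and real numbers
$\theta,\gamma,\sigma,\sigma'$. Suppose that Alice has questions with answer bits
$x_v$ and Bob has questions with answer bits~$y_v$. They \emph{pass} the test to
within~$\epsilon$ if
\begin{subequations}\label{eq:pass}
\begin{align}
 \Av{x_v\Bigl(\sum_{w\in S_v}y_w-\gamma\Bigr)}&\ge-\epsilon
   &&(v\in V),\label{eq:passa}\\
 \Av{\sum_{w\in V}x_w-\theta}&\ge-\epsilon,\label{eq:passb}\\
 \Av{\xi\Bigl(\theta-\sum_{w\in V}y_w\Bigr)}&\ge-\epsilon,\label{eq:passc}\\
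 \av{\xi\,(1-y_v-y_w)}&\ge-\epsilon&&((v,w)\in E),\label{eq:passd}
\end{align}
\end{subequations}
whenever $\xi$ is the constant~1 or one of Alice's bits $x_{v'}$. Products are to
be expanded, so that each term involves at most one question for each player.

A \emph{frame} for the test consists of projectors $P_v,R_v$ on
some~$\mathbb C^d$ such that
\begin{subequations}\label{eq:frame}
\begin{gather}
 \sum_vP_v=\sum_vR_v=\theta I,\label{eq:framea}\\
 P_vP_w=0\quad\text{for }(v,w)\in E,\label{eq:frameb}\\
 \sum_{w:\,v\in S_w}R_w=\sigma P_v+\sigma'I,\label{eq:framec}
\end{gather}
\end{subequations}
and such that $F=R_v$ maximizes $\tr[F(\sum_{w\in S_v}P_w-\gamma I)]$ over
$0\le F\le I$.

All three parts of~(B) will follow from one statement.

\medskip\noindent\textbf{Proposition.} \emph{For every test and every
$\epsilon>0$ there are a referee and numbers $W_-<W_+$ with the following
properties.}
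\begin{enumerate}
\item[(i)] \emph{Every frame on $\mathbb C^d$ gives a quantum equilibrium with
$W\ge W_+$, whose only resource is a maximally entangled state of local
dimension~$d$ shared by Alice and Bob.}
\item[(ii)] \emph{Every stable strategy with $W>W_-$ passes the test to
within~$\epsilon$.}
\end{enumerate}
\emph{If the matrix, the test, and $\epsilon$ are rational, then a rational
referee and $W_\pm$ can be computed from them.}
\medskip

\subsection{The chart of questions}

We describe the referee by giving weights to question lists, and normalize at the
end. There are two kinds of question. At a \emph{dictated} question one answer
costs nothing and the others have a prohibitive cost, greater than
$2\max_{i,a}|u_i(a)|$. A \emph{free} question carries a move $(a\to a')$, and we
record the answers $a$ and $a'$ as the bits 0 and~1. Answer~0 costs nothing,
answer~1 has an adjustable cost, and the rest are prohibitive. Prohibitive
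answers are strictly dominated. They never occur in a stable strategy and need
not be considered as deviations. We use the same symbol for a free question and
its answer bit.

A \emph{link} is a list in which two players receive free questions and the
others are dictated answers~$z$. In a \emph{solo} list only one question is free.
We use no other lists. If player~$i$ responds to a free question $t$ with a
bit~$\xi$, her payoff from the lists containing $t$ is $\av{\xi G_t}$, plus a
term she cannot influence, where
\begin{equation}\label{eq:gain}
 G_t=\kappa_t+\sum_{\text{links }(t,t',z)}(\text{weight})\times J_i\times t' .
\end{equation}
Here $J_i$ is her coupling for the moves carried by $t$ and~$t'$ at~$z$. The cost
of answer~1 lets us give the constant $\kappa_t$ any value. We call $G_t$ the
\emph{gain} at~$t$. The chart is built in five steps.

\emph{Step 1.} For each $v\in V$, give Alice a question $(v,e)$ carrying $e$ for
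each of her moves~$e$, and similarly give Bob questions $(v,f)$. Link $(v,e)$ to
$(v,f)$ at~$z$ with weight $\Lambda\omega(e,f,z)$, where $\Lambda>0$ is large
enough that $\Lambda N_{f_*}+J'\sigma\ge0$. Discard unlinked questions. Write
$y_v$ for Bob's question $(v,f_*)$.

\emph{Step 2.} Give Alice questions $x_v$ carrying~$e_*$, and link $x_v$ to $y_w$
for each $w\in S_v$. The links in this step and the next have weight~1 and
use~$z_*$.

\emph{Step 3.} Add questions whose intended answer is always~1, which we call
\emph{sentinels}. Bob's sentinel $s$ carries $f_*$ if $J'>0$ and $\bar f_*$
otherwise, and is linked to every~$x_w$. Alice's sentinels carry~$\bar e_*$. One
of them, $s'$, is linked to every~$y_w$. For each $(v,w)\in E$ another, $s_{vw}$,
is linked to $y_v$ and to~$y_w$ (twice to the same question if $v=w$).

\emph{Step 4.} For each sentinel $r_0$ of Step~3, take a path of arrows from its
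move to a beneficial move. Add new sentinels $r_1,\dots,r_m$ carrying the
successive moves of the path. Link $r_{l-1}$ to $r_l$ with weight~1, at a~$z$
that witnesses the arrow. We call $r_m$ the \emph{end} of this chain, allowing
$m=0$.

We now choose the costs. Let $\doteq$ denote equality after all sentinel bits
have been set to~1. We arrange that
\begin{subequations}\label{eq:gains}
\begin{align}
 G_{x_v}&\doteq J\Bigl(\sum_{w\in S_v}y_w-\gamma\Bigr),\\
 G_{s}&\doteq |J'|\Bigl(\sum_wx_w-\theta\Bigr),\\
 G_{s'}&\doteq J\Bigl(\theta-\sum_wy_w\Bigr),\\
 G_{s_{vw}}&\doteq J(1-y_v-y_w),\\
 G_{r_l}&\doteq0\qquad(l\ge1).
\end{align}
\end{subequations}
In the same sense, the constant term of $G_{y_v}$ is set to
$-\frac12(\Lambda N_{f_*}+J'\sigma)-J'\sigma'$. For every other question $(v,g)$
of Step~1 it is set to $-\frac12\Lambda N_g$.

Let $W_0$ be the unnormalized value of $W$ for the chart built so far. Choose
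$B>0$ such that $|W_0|\le B$ whenever no prohibitive answer is used.

\emph{Step 5.} Suppose that the end of a chain belongs to player~$i$ and carries
the move~$e$. Choose answers $z$ for the others at which
$\beta=\sum_{k\ne i}\alpha_k\partial_eu_k(z)>0$. Add the corresponding solo list
with weight $M/\beta$, where $M>0$ will be fixed later. Adjust the cost at this
question so that its gain is unchanged. Do this for every chain.

Step~5 changes nobody's incentives, but it makes the sentinels' answers valuable
to the other players. Let $\delta$ be the sum, over the chains, of the
probability that the end is answered with~0. Then
\begin{equation}\label{eq:W}
 ZW=W_0+H-M\delta ,
\end{equation}
where $Z$ is the total weight of the chart and $H$ does not depend on the
strategy.

\section{Proof of Nash equilibrium}\label{sec:nash}

Given a frame, let Alice and Bob share $d^{-1/2}\sum_k\ket{kk}$. Assign to each
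free question $t$ a projector~$\Pi_t$. This is $P_v$ for a question of Step~1
with index~$v$, it is $R_v$ for~$x_v$, and it is $I$ for a sentinel. Alice
answers~1 on the outcome~$\Pi_t$, and Bob on the outcome~$\Pi_t^{T}$. The other
players answer~1 at their sentinels, and everyone obeys dictated questions.

The other players cannot gain by deviating, since their only free questions are
sentinels $r_l$ with $l\geq1$, whose gains vanish. If Alice deviates at~$t$ to a
measurement in which answer~1 has operator~$F$, with $0\le F\le I$, then
\[
 \av{\xi G_t}=\frac1d\tr\bigl(F\hat G_t\bigr).
\]
Here $\hat G_t$ is Eq.~\eqref{eq:gain} with each bit $t'$ replaced by~$\Pi_{t'}$.
The same formula holds for Bob with operator~$F^T$. It remains to check that
$F=\Pi_t$ is optimal at every question.

By Eqs.~\eqref{eq:N} and~\eqref{eq:framec},
\[
 \hat G_{y_v}=(\Lambda N_{f_*}+J'\sigma)\bigl(P_v-\tfrac12I\bigr),
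\]
while the other questions $(v,g)$ of Step~1 have
$\hat G=\Lambda N_g(P_v-\frac12I)$. The prefactors are nonnegative, so $P_v$ is
optimal. At $x_v$ the projector $R_v$ is optimal by the definition of a frame.
Equations \eqref{eq:framea}, \eqref{eq:frameb}, and~\eqref{eq:gains} give
$\hat G_t\ge0$ at every sentinel, so $I$ is optimal there.

The strategy is thus a quantum equilibrium. It has $\delta=0$, so
Eq.~\eqref{eq:W} proves part~(i) of the Proposition with $W_+=(H-B)/Z$.

\section{Local hidden variable model}\label{sec:lhv}

\subsection{A high payoff requires passing the test}

Consider any stable strategy. For each free question~$t$,
\begin{equation}\label{eq:stable}
 \av{t\,G_t}\ge\av{(1-\xi)G_t},
\end{equation}
whenever $\xi$ is the constant~1 or the answer bit of a free question of the same
player. In what follows, the implied constants depend only on Steps~1--4.

We first show that every sentinel is answered with~0 with probability
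$O(\delta)$. This is true of the ends. For $l\ge1$ we have
\[
 G_{r_l}=\mu\,(r_{l-1}-1)+\mu'(r_{l+1}-1),
\]
where $\mu>0$ and the second term is absent at an end. Taking $\xi=1$ in
Eq.~\eqref{eq:stable} gives
$\mu\av{r_l(1-r_{l-1})}\le|\mu'|\av{1-r_{l+1}}$. Therefore
\[
 \av{1-r_{l-1}}\le\av{1-r_l}+\frac{|\mu'|}{\mu}\av{1-r_{l+1}},
\]
and the claim follows by working backward along each chain.

Consequently, replacing $\doteq$ by equality in Eqs.~\eqref{eq:gains} changes
each expectation by $O(\delta)$. Equation~\eqref{eq:stable} with $t=x_v$ and
$\xi=1$ now gives Eq.~\eqref{eq:passa} with error $O(\delta)$. At a sentinel~$t$
it rearranges to
\begin{equation}\label{eq:sentinel}
 \av{\xi G_t}\ge\av{(1-t)G_t}\ge-O(\delta).
\end{equation}
For $t=s$, $s'$, and $s_{vw}$, this gives
Eqs.~\eqref{eq:passb}--\eqref{eq:passd}. The test is thus passed to within
$C\delta$, for a constant $C>0$ independent of~$M$.

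Set $M=3BC/\epsilon$ and $W_-=(H-2B)/Z$. If $W>W_-$, then Eq.~\eqref{eq:W} gives
$M\delta<3B$, so $C\delta<\epsilon$. This proves part~(ii). For rational data the
construction requires only linear programming, a search for paths, and
arithmetic, and the estimates above give a computable~$C$. The Proposition is
proved.

\subsection{One Bell pair suffices}

Take $V=\mathbb Z_4$, $E=\emptyset$, $S_k=\{k,k+1\}$, $\theta=2$, and
$\gamma=\frac53$. Let $P_0,\dots,P_3$ project a qubit onto
$\ket0,\ket+,\ket1,\ket-$, and put
\[
 R_k=\tfrac12I+\tfrac1{\sqrt2}\,(P_k+P_{k+1}-I).
\]
The operator $P_k+P_{k+1}-\frac53I$ has eigenvalues $-\frac23\pm\frac1{\sqrt2}$,
and $R_k$ projects onto its positive eigenspace. Both families sum to~$2I$, and
\begin{equation}\label{eq:RR}
 R_{k-1}+R_k=I+\sqrt2\,\bigl(P_k-\tfrac12I\bigr).
\end{equation}
We therefore have a frame with $d=2$, $\sigma=\sqrt2$, and $\sigma'=1-1/\sqrt2$.

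Let $h_k=y_k+y_{k+1}-y_{k+2}-y_{k+3}$. Twice Eq.~\eqref{eq:passa}, added to
Eq.~\eqref{eq:passc} with $\xi=x_k$, gives
$\av{x_kh_k}\ge\frac43\av{x_k}-3\epsilon$. With Eq.~\eqref{eq:passb}, passing the
test implies
\begin{equation}\label{eq:chsh}
 \sum_k\av{x_kh_k}\ge\frac83-\frac{40}3\,\epsilon .
\end{equation}
In a local hidden variable model all eight bits have simultaneous values. Since
$h_{k+2}=-h_k$,
\begin{equation}\label{eq:local}
\begin{split}
 \sum_kx_kh_k&\le|h_0|+|h_1|\\
 &=2\max\bigl(|y_0-y_2|,|y_1-y_3|\bigr)\le2 ,
\end{split}
\end{equation}
which is a form of the CHSH inequality~\cite{CHSH}. For $\epsilon<\frac1{20}$
this contradicts Eq.~\eqref{eq:chsh}. Every classical equilibrium then has
$W\le W_-<W_+$, and (B1) follows.

\subsection{The minority game}

In the four-player minority game the answers are $+$ and~$-$. A player scores~1
if she differs from all three others, and 0 otherwise. For the moves $(-\to+)$ of
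any two players, both couplings equal $-1$ when the remaining players agree and
vanish when they disagree. The matrix is connected and no pair is antagonistic.
Nonnegative couplings would require every two players to order their answers
oppositely, which is impossible. So the game falls under~(B).

Here the construction simplifies, and the free questions need no costs at all.
Let the bit~1 mean $-$ at Alice's questions~$x_k$, and $+$ at her sentinel $s'$
and at Bob's questions $y_k$ and~$s$. With $k\in\mathbb Z_4$, and with signs
standing for dictated answers, the chart is
\[
\begin{array}{lc}
\text{question lists}&\text{weight of each}\\ \hline
(x_k,y_k,+,+),\ (x_k,y_{k+1},+,+)&1\\
(s',y_k,+,+),\ (x_k,s,+,+)&1\\
(x_k,-,-,-)&8/3\\
(-,y_k,-,-)&2\\
(s',-,-,-),\ (-,s,-,-)&2\\
(s',+,+,-),\ (+,s,+,-)&500
\end{array}
\]
The gains are
\begin{align*}
 G_{x_k}&=y_k+y_{k+1}+s-\tfrac83,& G_{s'}&=2-\textstyle\sum_ky_k,\\
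 G_{y_k}&=x_{k-1}+x_k-s',& G_s&=\textstyle\sum_kx_k-2 .
\end{align*}
By Eq.~\eqref{eq:RR} and the argument of Section~\ref{sec:nash}, the qubit frame
gives a quantum equilibrium. Its unnormalized total payoff is at least~$1000$,
from the last line of the chart alone.

For a classical equilibrium put $\delta=\av{1-s}+\av{1-s'}$. Stability gives
\begin{align*}
 \av{x_k(y_k+y_{k+1}-\tfrac53)}&\ge0,\\
 \av{x_kG_{s'}}&\ge-2\av{1-s'},\\
 \av{G_s}&\ge-2\av{1-s}.
\end{align*}
Combining these as before yields $\sum_k\av{x_kh_k}\ge\frac83-8\delta$, so
$\delta\ge\frac1{12}$ by Eq.~\eqref{eq:local}. The first five lines of the chart
have total weight $\frac{116}3$, and no list pays more than~1 in total. The
classical total is therefore at most $\frac{116}3+1000-\frac{500}{12}=997$.
Entanglement helps although the matrix is that of the minority game on every
list.

\section{Bounds on expected payoff using limited quantum resources}
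\label{sec:limited}

For (B2) and (B3) we use the theorem of Ji \emph{et al.}~\cite{Ji} in the
following form. From a Turing machine one can compute a cooperative two-player
game, with a finite question set $Q$ and answers $1,\dots,m$, having two
properties. If the machine does not halt, no finite-dimensional strategy wins
with probability greater than~$\frac12$. If it halts, there are projective
measurements $\{P_{q,k}\}_k$ on a finite-dimensional space such that
$P_{q,k}P_{q',l}=0$ whenever $(q,q')$ can be asked and the answers $(k,l)$ lose.

(In the halting case Ref.~\onlinecite{Ji} provides a perfect projective strategy
that is consistent, meaning that $(P\otimes I)\psi=(I\otimes P)\psi$ for each of
its projectors. The support of the reduced state is then invariant, and
restricting to it gives the measurements just described.)

We encode the game by its graph of conflicting answers, as in
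Ref.~\onlinecite{Mancinska}. Let $V=Q\times\{1,\dots,m\}$. Let $E$ contain, in
both orders, the losing pairs and the pairs of distinct answers to one question.
Take $S_v=\{v\}$, $\theta=|Q|$, $\gamma=\sigma=1$, and $\sigma'=0$. If the
machine halts, then $R_v=P_v$ is a frame.

We next show that, if the machine does not halt, no quantum strategy passes this
test to within a computable $\epsilon>0$. Suppose that one does.
Equation~\eqref{eq:passa} says that $\av{x_v(1-y_v)}\le\epsilon$. Equations
\eqref{eq:passb} and~\eqref{eq:passc} give $\sum_v\av{y_v-x_v}\le2\epsilon$, and
hence $\sum_v\av{y_v(1-x_v)}\le(|V|+2)\epsilon$. Equation~\eqref{eq:passd} with
$\xi=x_v$ gives $\av{x_vy_w}\le2\epsilon$ for $(v,w)\in E$. After dilating the
measurements and purifying the state, we have local projectors $X_v,Y_v$ and a
unit vector $\psi$ with
\begin{equation}\label{eq:eta}
 \norm{(X_v-Y_v)\psi}\le\eta,\qquad\norm{X_vY_w\psi}\le\eta ,
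\end{equation}
for all $v\in V$ and all $(v,w)\in E$ respectively, where
$\eta^2=(|V|+3)\epsilon$.

In the cooperative game, let Alice respond to~$q$ by measuring
$X_{q,1},X_{q,2},\dots$ in turn and naming the first that gives~1. If none does,
we count the round as lost. Answer $k$ has Kraus operator
\[
 \tilde X_{q,k}=X_{q,k}(I-X_{q,k-1})\cdots(I-X_{q,1}).
\]
Bob does the same. Use the first inequality of Eq.~\eqref{eq:eta} to move the
factors $I-X_{q,l}$ to Bob's side, one at a time from the right. This shows that
$\tilde X_{q,k}\psi$ lies within $m\eta$ of
$(I-Y_{q,1})\cdots(I-Y_{q,k-1})X_{q,k}\psi$. The second inequality removes these
factors at a further cost of~$m\eta$. Thus
$\norm{(\tilde X_v-X_v)\psi}\le2m\eta$, and likewise for Bob.

A losing pair consequently has $\norm{\tilde X_v\tilde Y_w\psi}\le(4m+1)\eta$.
The probabilities that Alice finds no answer, summed over~$q$, come to
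\[
 \theta-\sum_v\norm{\tilde X_v\psi}^2\le\epsilon+4m|V|\eta .
\]
For Bob the same bound holds with an extra $|V|\epsilon$. The probability of
losing is therefore below $\frac12$ for some $\epsilon$ computable from $|V|$
and~$m$, which is a contradiction.

Apply the Proposition with this~$\epsilon$. The supremum of $W$ over quantum
equilibria is at least $W_+$ if the machine halts and at most $W_-$ if it does
not. An algorithm approximating it would solve the halting problem, and (B3)
follows.

Finally, fix~$d$. The statistics of the bits $x_v,y_w$ obtainable with local
dimension at most~$d$ and classical advice lie in the convex hull of those
obtainable in dimension~$d$. This hull is a compact semialgebraic set of
finite-dimensional quantum statistics, with a computable description. By Tarski's
theorem~\cite{Tarski} we can decide whether one of its points passes the test
with $\epsilon=0$. None does when the machine fails to halt. If one did for every
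halting machine, we could decide halting. So for some halting machine no point
passes with $\epsilon=0$, and by compactness none passes for some $\epsilon>0$.
Applying the Proposition to this test and this~$\epsilon$ proves~(B2), and
completes the proof of the Theorem.

\section{Conclusion}

For almost every finite payoff matrix, inspection of its couplings and spillovers
decides whether entanglement can help players with private costs. Either every
quantum equilibrium is matched by players who share nothing at all, or one Bell
pair already beats every local hidden variable model and no fixed dimension is
enough for optimal play. For three or more players, almost every matrix without
strategic complements admits a quantum gain in the total payoff.

This meets the objections of Ref.~\onlinecite{vanEnk} for the matrices that
prompted them. The answers are classical, the matrix is the original one, and the
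quantum and classical players face the same referee. The classical players may
use any correlated advice and any separable state.

It also answers the conjecture of Ref.~\onlinecite{Hill}. Private costs alter no
coupling and no spillover, so our players are never in doubt about how one
player's answer affects another's payoff. In the minority game no cooperative
alternative is needed, and it is enough that some answers are dictated.

The result has limits. Our referees use correlated questions, and their costs can
be large enough to overturn a dominant answer. The advantage may be small, and
some players in our equilibria are indifferent between answers. We have not
classified the matrices that fail to be connected, nor those with three or more
players in which every pair is antagonistic. It would be interesting to know the
corresponding criterion when the players' costs must be independent.

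\end{document}
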